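# Estimation of a distribution function by Lagrange interpolation: which points work and which are optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical distribution function of an i.i.d. sample of size $n$ on $[-1,1]$ is interpolated by a polynomial at $m$ arbitrary non-random points. Let $M$ be the largest uniform norm of a fundamental Lagrange polynomial. For $m\ge3$, the worst-case mean uniform distance between the estimator and its expectation is $M/\sqrt n$, up to universal factors. The estimator is uniformly consistent for every density if and only if $m\to\infty$ and $M$ is bounded. Centred at its mean, it obeys Donsker's theorem for every density if and only if, in addition, the Lebesgue constant is $o(m)$.

We then optimize over all systems of points. Suppose that the density is a polynomial times a positive Lipschitz function. The least possible integrated variance is that of the empirical distribution function, up to $o(1/(nm))$, whereas the least squares polynomial of the same degree gains a term of order $1/(nm)$. The Tchebychev-Gauss points attain this asymptotic optimum, and every system attaining it has their angular spacing on average.

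**AMS 2000 subject classifications:** Primary 62G30, 41A05; secondary 60F17.

**Keywords and phrases:** Distribution estimator, Lagrange polynomials, Optimal points, Donsker theorem, Chung-Smirnov property.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. random variables in $[-1,1]$, with distribution function $F$ and empirical distribution function $\widehat F_n$. A smooth replacement for $\widehat F_n$ should keep its limit laws and, if possible, reduce its variance.

The kernel estimator of Nadaraya [12] does both under suitable conditions. Winter [19] proved its Chung-Smirnov property, van der Vaart [17] studied its weak convergence, and Reiss [13] showed that it improves on $\widehat F_n$ at the second order. Similar results for the Bernstein estimator are due to Babu et al. [1] and Leblanc [10, 11].

Helali and Slaoui [8] proposed to lower the bias of the Bernstein estimator by interpolation:

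$$\widetilde F_n(x)=\sum_{j=1}^m\widehat F_n(x_j)\mathcal L_j(x),\qquad \mathcal L_j(x)=\prod_{i\ne j}\frac{x-x_i}{x_j-x_i}.\tag{1}$$

They took the Tchebychev-Gauss points $x_j=\cos((2j-1)\pi/2m)$, which they regarded as optimal on deterministic grounds. Their proofs of consistency, of the Chung-Smirnov property and of asymptotic normality treat $\sum_j|\mathcal L_j|$ as equal to $1$. However, the maximum of this sum, the Lebesgue constant, is at least of order $\log m$ for every choice of points (Faber [5]). Two questions therefore remain. For which points does (1) keep the limit laws of $\widehat F_n$? Which points give the smallest variance?

The closest earlier results belong to approximation theory. Krylov [9] proved that interpolation at the Tchebychev-Gauss points converges for continuous functions of bounded variation. Xiang [20] used a lemma of Wainerman to bound deterministic interpolation errors through $\max_j\|\mathcal L_j\|$. Xu [21] studied the mean error of interpolation of Brownian motion at Tchebychev points. Yi, Gill and Bu [22] recently found the second-order asymptotics of the minimum of $\int\sum_j\mathcal L_j^2$ over all points. That integral is the integrated variance when the errors at the points are uncorrelated, which is far from true of $\widehat F_n$.

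In this paper, we treat both questions for arbitrary non-random points. For consistency and for Donsker's theorem we obtain necessary and sufficient conditions. They come from the fact that the Peano kernels of interpolation form, up to a fixed sign, a Vapnik-Chervonenkis (VC) class of dimension at most four. For the variance we obtain an asymptotically sharp lower bound over all systems of points. It comes from Schur's inequality [14] between the eigenvalues and the entries of a matrix, applied to the map that multiplies a polynomial by a function and then interpolates.

Section 2 gives the assumptions and notations, and Section 3 the main results. Section 4 compares classical systems of points, and Section 5 concludes. The proofs are in Appendix A.

## 2. ASSUMPTIONS AND NOTATIONS

**Definition 2.1.** A *system of $m$ points* is a non-random set $\mathcal X=\{x_1,\dots,x_m\}$, where $x_j=\cos\theta_j$ and $0\le\theta_1<\dots<\theta_m\le\pi$.

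The following assumption is used only for the integrated variance.

$(\mathcal A)$ $F$ has a density $f=wf_0$, where $w$ is a polynomial and $f_0$ is Lipschitz and strictly positive on $[-1,1]$.

It covers positive Lipschitz densities and all densities analytic on $[-1,1]$, such as rescaled beta densities with integer parameters. We use the following notations:

- $\|\cdot\|$ and $\|\cdot\|_2$ are the uniform norm and the $L^2(dx)$ norm on $[-1,1]$.
- $\mathcal P_k$ is the space of polynomials of degree at most $k$, with $\mathcal P_k=\{0\}$ for $k<0$.
- $Lu=\sum_ju(x_j)\mathcal L_j$, and $\Pi$ is the orthogonal projection of $L^2(dx)$ on $\mathcal P_{m-1}$.
- $A=LF=\mathbb E\widetilde F_n$ and $\mathbb G_n=\sqrt n(\widehat F_n-F)$, so that $L\mathbb G_n=\sqrt n(\widetilde F_n-A)$.
- $M=\max_j\|\mathcal L_j\|$ and $\Lambda=\|\sum_j|\mathcal L_j|\,\|$, so that $1\le M\le\Lambda\le mM$.
- $V(G_n)=n\int_{-1}^1Var(G_n(x))\,dx$ for an estimator $G_n$. For the estimators below it does not depend on $n$.

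When the system depends on $n$, we write $\mathcal X_n,m_n,M_n,\Lambda_n,A_n$.

## 3. MAIN RESULTS

The first result shows that $M$, rather than $\Lambda$, measures the stochastic error.

**Theorem 3.1 (Dvoretzky-Kiefer-Wolfowitz inequality for $\widetilde F_n$).** *There is a universal constant $C_0$ such that, for every system of points, every $F$, every $n\ge1$ and every $\lambda>0$,*

$$\mathbb P\left(\sqrt n\,\|\widetilde F_n-A\|>(C_0+3\lambda)M\right)\le e^{-2\lambda^2}.\tag{2}$$

*If $m\ge3$, then, with the supremum taken over all $F$ or over those having a density,*

$$M/7\le\sup_F\sqrt n\,\mathbb E\|\widetilde F_n-A\|\le C_0M.\tag{3}$$

Since $M\le2$ for the Tchebychev-Gauss points, Faber's logarithm does not appear in the stochastic error, however large $m$ is compared with $n$. In the next three theorems, $(\mathcal X_n)$ is an arbitrary sequence of systems.

**Theorem 3.2 (Uniform convergence of $\widetilde F_n$).** *The following are equivalent:*

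1. *For every density, $\|\widetilde F_n-F\|\to0$ almost surely.*
2. *For every density, $\|\widetilde F_n-F\|\to0$ in probability.*
3. *$m_n\to\infty$ and $\sup_nM_n<\infty$.*

**Theorem 3.3 (Donsker property of $\widetilde F_n$).** *Let $B$ be a Brownian bridge. The following are equivalent:*

1. *For every density, $\sqrt n(\widetilde F_n-A_n)$ converges in law to $B\circ F$ in $C[-1,1]$.*
2. *For every density, $\|\sqrt n(\widetilde F_n-A_n)-\mathbb G_n\|\to0$ in probability.*
3. *$\sup_nM_n<\infty$ and $\Lambda_n/m_n\to0$.*

**Theorem 3.4 (Chung-Smirnov property of $\widetilde F_n$).** *Let $F$ be Lipschitz of order $\alpha\in(0,1]$. If $\sup_nM_n<\infty$ and $\Lambda_nm_n^{-\alpha}\log n=O(1)$, then*

$$\limsup_{n\to\infty}\left(\frac{2n}{\log\log n}\right)^{1/2}\|\widetilde F_n-A_n\|=1\quad a.s.$$

*One may replace $A_n$ by $F$ if $\|A_n-F\|=o((\log\log n/n)^{1/2})$, and in particular if $\sqrt n\,\Lambda_nm_n^{-\alpha}=O(1)$.*

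For the Tchebychev-Gauss points, these theorems give complete proofs of Propositions 3.2–3.4 of [8], under weaker hypotheses. We now turn to the choice of the points. Put

$$\kappa=\frac1\pi\int_{-1}^1f(x)\sqrt{1-x^2}\,dx.$$

**Theorem 3.5 (Optimal points).** *Assume $(\mathcal A)$ and let $m\to\infty$.*

1. *The least squares polynomial satisfies $V(\Pi\widehat F_n)=V(\widehat F_n)-\kappa/m+o(1/m)$.*
2. *With the infimum taken over all systems of $m$ points,*
$$\inf_{\mathcal X}V(\widetilde F_n)=V(\widehat F_n)+o(1/m).$$
*The Tchebychev-Gauss points satisfy $V(\widetilde F_n)=V(\widehat F_n)+o(1/m)$.*
3. *Every sequence of systems with $V(\widetilde F_n)\le V(\widehat F_n)+o(1/m)$ satisfies*
$$\sum_{j=1}^{m-1}\left|\theta_{j+1}-\theta_j-\frac\pi m\right|\to0.$$

Under $(\mathcal A)$, this has three consequences.

- The points chosen in [8] minimize the integrated variance up to $o(1/(nm))$, and their spacing is necessary for this, in the mean.
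- No choice of points improves on the integrated variance of $\widehat F_n$ at the order $1/(nm)$.
- Since $\|\Pi F-F\|_2\le\|LF-F\|_2$, the mean integrated squared errors satisfy, uniformly in $n$ and in the points,
$$MISE(\widetilde F_n)\ge MISE(\Pi\widehat F_n)+\frac{\kappa-o(1)}{nm}.$$

The proof also solves the corresponding problem of approximation theory.

**Corollary 3.6 (Interpolation of Brownian motion).** *Let $W$ be a standard Brownian motion on $[-1,1]$ with $W(-1)=0$. As $m\to\infty$,*

$$\inf_{\mathcal X}\mathbb E\|W-LW\|_2^2\sim\frac1m,\qquad\text{whereas}\qquad\mathbb E\|W-\Pi W\|_2^2\sim\frac1{2m}.$$

## 4. COMPARISON OF CLASSICAL SYSTEMS OF POINTS

For the zeros of a Jacobi polynomial, let $\tau$ be the larger of its two parameters. Then $\Lambda\asymp m^{\tau+1/2}$ for $\tau>-1/2$ ([16], Section 14.4), and $M=O(1)$ for $\tau\le1/2$ [20]. The Fekete points satisfy $\sum_j\mathcal L_j^2\le1$ [6]. Using also $M\ge\Lambda/m$, Theorems 3.2 and 3.3 give Table 1.

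*Table 1. Properties that hold for every density when $m_n\to\infty$*

| Points | $M$ | $\Lambda$ | Uniform convergence | Donsker |
|---|---|---|---|---|
| Tchebychev-Gauss | $\le2$ | $\asymp\log m$ | yes | yes |
| Fekete | $1$ | $\le\sqrt m$ | yes | yes |
| Jacobi, $-1/2<\tau<1/2$ | bounded | $\asymp m^{\tau+1/2}$ | yes | yes |
| Jacobi, $\tau=1/2$ | bounded | $\asymp m$ | yes | no |
| Jacobi, $\tau>1/2$ | unbounded | $\asymp m^{\tau+1/2}$ | no | no |
| Equidistant | unbounded | exponential | no | no |

The zeros of the Tchebychev polynomials of the second kind have $\tau=1/2$. They satisfy (2) with a bounded $M$, yet lack the Donsker property.

The Legendre zeros give a check on Theorem 3.5. Gauss quadrature is exact for $(\widetilde F_n-A)^2$, so $V(\widetilde F_n)$ is the Gauss quadrature sum of $F(1-F)$. Under $(\mathcal A)$ this equals $V(\widehat F_n)+O(m^{-2})$. These points are therefore optimal as well, in the sense of that theorem.

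## 5. CONCLUSION

The quantities $M$ and $\Lambda/m$ decide whether the interpolated empirical distribution function is consistent, and whether it obeys Donsker's theorem, for every density. Under $(\mathcal A)$, the Tchebychev-Gauss points are asymptotically optimal for the integrated variance. Even optimal points lose the whole gain $\kappa/(nm)$ that projection provides.

We have not treated data-dependent points or identified the remainder in Theorem 3.5. The conditions of Theorem 3.4 are only shown to be sufficient.

## APPENDIX A. PROOFS

The letters $c,C$ denote positive constants that may change from line to line. Put $J(x,t)=\mathbb 1_{\{t\le x\}}$, let $L$ and $\Pi$ act on the variable $x$, and set

$$K=LJ-J,\qquad H=LJ-\Pi J.$$

Note that $LJ(x,t)=\sum_{j:\,x_j\ge t}\mathcal L_j(x)$. For absolutely continuous $u$,

$$Lu-u=\int_{-1}^1K(\cdot,t)u'(t)\,dt,\qquad Lu-\Pi u=\int_{-1}^1H(\cdot,t)u'(t)\,dt.\tag{4}$$

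Hence $K(x,\cdot)$ and $H(x,\cdot)$ are orthogonal to $\mathcal P_{m-2}$. Also,

$$(L\mathbb G_n-\mathbb G_n)(x)=n^{-1/2}\sum_{i=1}^n\big(K(x,X_i)-\mathbb EK(x,X_i)\big).\tag{5}$$

If $x\in\mathcal X$, then $K(x,\cdot)=0$. Otherwise, consecutive points of $\mathcal X\cup\{x\}$ bound $m$ intervals, open on the left, which we call *steps*. The function $K(x,\cdot)$ is constant on each step and zero elsewhere. Its jumps have modulus $|\mathcal L_j(x)|$ at $x_j$ and $1$ at $x$.

We need five lemmas. Part (i) of the first is a form of Wainerman's lemma (see [20]).

**Lemma A.1.**

*(i) On each step, $|K(x,\cdot)|\le|\mathcal L_j(x)|$, where $x_j$ is the endpoint of the step farther from $x$. In particular, $|K|\le M$.*

*(ii) Let $\omega(t)=(-1)^{\#\{j:\,x_j\ge t\}}$. The subgraphs of the functions $\omega K(x,\cdot)$, $x\in[-1,1]$, shatter no set of five points.*

*(iii) If $m\ge3$, there are a point $x$ and two nonempty open subintervals of $[-1,1]$ on which $LJ(x,\cdot)$ takes constant values differing by at least $M/2$.*

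*Proof.* A nonzero step function orthogonal to $\mathcal P_{m-2}$ has at least $m-1$ sign changes, since otherwise some element of $\mathcal P_{m-2}$ would follow its signs.

(i) The $m$ values of $K(x,\cdot)$ therefore alternate strictly in sign. Each is thus bounded in modulus by the jump at either end of its step.

(ii) Suppose that $D=K(x,\cdot)-K(x',\cdot)$ is not zero. It has at most $m+1$ steps, bounded by the points of $\mathcal X\cup\{x,x'\}$. Call a *defect* either a step on which $D=0$, or a pair of adjacent steps on which $D$ has the same nonzero sign. The number of sign changes of $D$ is at most $m$ minus the number of defects. So there is at most one defect.

The function $\omega$ changes sign at each $x_j$. Hence $\omega D$ can change sign only at $x$, at $x'$ or across the defect, that is, at most three times. If five points were shattered, their abscissas would be distinct, say $t_1<\dots<t_5$. One subgraph would select the even indices and another the odd ones. The difference of these two functions would change sign four times, a contradiction.

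(iii) The points of $\mathcal X$ cut $(-1,1)$ into open cells on which $LJ(x,\cdot)$ is constant. Let $R$ be the largest difference between two cell values, maximized over $x$. Taking $x=x_2$ gives $R\ge1$.

For every $x$, some cell value lies in $[0,1]$. This is clear if $x\in\mathcal X$ or $x\notin[x_m,x_1]$. Otherwise, let $v$ be the value on the cell containing $x$. Then $v-1$ and $v$ are adjacent values of $K(x,\cdot)$, so $0<v<1$.

Each partial sum $\sum_{j\le i}\mathcal L_j(x)$ is a cell value, $0$ or $1$. Hence $M\le R+1\le2R$. □

**Lemma A.2.** *Every step has length at most $CM^2/m$, with $C$ universal. Moreover,*

$$\int|K(x,t)|\,dF(t)\le\Lambda\sup_{|t-t'|\le CM^2/m}|F(t)-F(t')|,\tag{6}$$

$$\sum_j|\mathcal L_j(x)|\le4M+2Mm\int_0^\pi|K(x,\cos\eta)|\,d\eta.\tag{7}$$

*Proof.* The spacing bounds go back to Erdős and Turán [4]; we include a proof. Bernstein's inequality for $\mathcal L_j(\cos\theta)$ gives $\theta_{j+1}-\theta_j\ge1/(Mm)$.

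Let $\theta_*\in[0,\pi]$ be at distance $\delta>0$ from $\{\theta_j\}$, and let $\Phi(v)=(\sin(mv/2)/(m\sin(v/2)))^2$. The formula $p(\cos\theta)=\Phi(\theta-\theta_*)+\Phi(\theta+\theta_*)$ defines $p\in\mathcal P_{m-1}$. Since $p=Lp$,

$$1\le p(\cos\theta_*)\le\sum_j\frac{2\pi^2M}{m^2(\theta_j-\theta_*)^2}\le4\pi^2\left(\frac M{m^2\delta^2}+\frac{M^2}{m\delta}\right).$$

Thus $\delta\le CM^2/m$, which bounds the length of the steps. Distinct steps have distinct far endpoints, so Lemma A.1(i) gives (6).

For (7), we may assume $x\notin\mathcal X$. Bound by $M$ the terms of $x_1$, of $x_m$ and of the at most two neighbours of $x$. Each other term is the jump of $K(x,\cdot)$ between two steps of angular length at least $1/(Mm)$. Each step is used at most twice. □

**Lemma A.3.** *Suppose that $\sup_x\int K(x,t)^2dF(t)\le v$, where $0<v\le M^2$, and put $\ell=\log(eM^2/v)$. With $C$ universal,*

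$$\mathbb E\|L\mathbb G_n-\mathbb G_n\|\le C\big(\sqrt{v\ell}+M\ell/\sqrt n\big).$$

*For $u>0$, with probability at least $1-e^{-u}$, the norm $\|L\mathbb G_n-\mathbb G_n\|$ obeys the same bound with $\ell+u$ in place of $\ell$.*

*Proof.* Multiplication by $\omega$ is an isometry of $L^2(P)$ for every probability $P$. By Lemma A.1 and the covering bound for VC-subgraph classes ([18], Theorem 2.6.7), the class $\{K(x,\cdot)\}$ is covered by $(C/\varepsilon)^8$ balls of radius $\varepsilon M$ in $L^2(P)$, for $0<\varepsilon<1$. Right continuity in $x$ reduces all suprema to countable ones.

By (5), the first claim is the maximal inequality of Giné and Guillou ([7], Proposition 2.1) for bounded classes with such covering numbers. By Talagrand's inequality in the form of Bousquet [2], the norm is at most twice its mean plus $C(\sqrt{vu}+Mu/\sqrt n)$, with probability at least $1-e^{-u}$. □

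**Lemma A.4.** *Let $m_n\to\infty$, and let $(Y_n)$ be one of the sequences $(\widetilde F_n)$ and $(\sqrt n(\widetilde F_n-A_n))$. If $\|Y_n\|$ is bounded in probability for every density, then $\sup_nM_n<\infty$.*

*Proof.* The densities form a complete subset of $L^1$. It is covered by the sets

$$\mathcal D_k=\{f:\ \mathbb P_f(\|Y_n\|>k)\le1/8\text{ for all }n\},\qquad k\ge1.$$

These are closed, because the law of $\|Y_n\|$ is weakly continuous in $f$. By Baire's theorem, there are $k$, a density $f_*$ and $\varepsilon\in(0,1)$ such that $(1-\varepsilon)f_*+\varepsilon g\in\mathcal D_k$ for every density $g$.

For large $n$, take the point $x$ and the two intervals of Lemma A.1(iii). Let $g$ be uniform on one interval or on the other. Couple the two samples so that they differ only in the $N\sim\mathrm{Bin}(n,\varepsilon)$ observations drawn from $g$.

The two versions of $Y_n(x)$ then differ by at least $M_nZ_n/2$, where $Z_n=N/n$ in the first case and $Z_n=|N-n\varepsilon|/\sqrt n$ in the second. This difference is at most $2k$ with probability at least $3/4$. For some $c>0$ and all large $n$, $\mathbb P(Z_n\ge c)\ge1/2$. Hence $M_n\le4k/c$. □

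For the last lemma, let $p_k$ be the orthonormal Legendre polynomials. Put $\chi_k(\theta)=\sqrt{\sin\theta}\,p_k(\cos\theta)$ and $P_k(t)=\int_t^1p_k$. For $k\ge1$, Legendre's equation gives

$$P_k(t)=\frac{(1-t^2)p_k'(t)}{k(k+1)},\qquad\int_{-1}^1(1-t^2)p_k'(t)^2dt=k(k+1).\tag{8}$$

Uniformly on compact subsets of $(0,\pi)$ ([16], Theorem 8.21.2 and formula (8.8.1)),

$$\begin{aligned}\chi_k(\theta)&=\sqrt{2/\pi}\,\cos\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O(1/(k+1)),\\ \chi_k'(\theta)&=-\sqrt{2/\pi}\,(k+\tfrac12)\sin\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O(1).\end{aligned}\tag{9}$$

Consider the probability measures $p_k^2\,dt$ and $(1-t^2)p_k'^2\,dt/(k(k+1))$. By (9), both converge vaguely on $(-1,1)$ to the arcsine law. As the limit has mass one, they converge weakly. Finally, set

$$a=\iint H(x,t)^2f(t)\,dt\,dx,\qquad\rho=\iint(J-\Pi J)(x,t)^2f(t)\,dt\,dx.$$

Orthogonality in $x$ gives $\iint K^2f=a+\rho$.

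**Lemma A.5.** *Under $(\mathcal A)$, $m\rho\to\kappa$ and $V(\Pi\widehat F_n)=V(\widehat F_n)-\rho+O(m^{-2})$. Uniformly over all systems of $m$ points,*

$$V(\widetilde F_n)-V(\Pi\widehat F_n)=a\,(1+O(m^{-1/2}))+O(m^{-3/2}).$$

*Proof.* We have $\Pi J(x,t)=\sum_{k<m}p_k(x)P_k(t)$ and $\rho=\sum_{k\ge m}\int P_k^2f$. By (8) and the weak convergence above, $k^2\int P_k^2f\to\kappa$. Hence $m\rho\to\kappa$. Next,

$$V(\Pi\widehat F_n)=\iint(\Pi J)^2f-\|\Pi F\|_2^2=V(\widehat F_n)-\rho+\|F-\Pi F\|_2^2,$$

and the last term is $O(m^{-2})$ by Jackson's theorem. With $D=LF-\Pi F=\int H(\cdot,t)f(t)\,dt$, we also have

$$V(\widetilde F_n)-V(\Pi\widehat F_n)=a+2\iint H\,(\Pi J)\,f-2\int D\,\Pi F-\|D\|_2^2.$$

Let $d=\deg w$. For $k<m$, Jackson's theorem gives $q_k\in\mathcal P_{m-3-d-k}$ with $\|1-q_k/f_0\|\le C/(m-k)$. Since $wq_kP_k\in\mathcal P_{m-2}$ is orthogonal to $H(x,\cdot)$, we may replace $P_k$ by $P_k(1-q_k/f_0)$ in the double integral. The Cauchy-Schwarz inequality bounds its modulus by

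$$C\sqrt a\,\Big(\sum_{k<m}(k+1)^{-2}(m-k)^{-2}\Big)^{1/2}\le C\sqrt a/m.$$

In the same way, $\|D\|_2\le C\sqrt a/m$. Finally, $\sqrt a/m\le am^{-1/2}+m^{-3/2}$. □

### A.1 Proof of Theorem 3.1

The classical Dvoretzky-Kiefer-Wolfowitz inequality gives $\mathbb E\|\mathbb G_n\|\le C$. Lemma A.3 with $v=M^2$ then gives $\mathbb E\|L\mathbb G_n\|\le C_0M$. The values of $LJ=K+J$ lie in an interval of length $3M$. Changing one observation therefore changes $\|L\mathbb G_n\|$ by at most $3M/\sqrt n$. The bounded differences inequality gives (2).

For the lower bound, take a density giving mass $1/2$ to each interval of Lemma A.1(iii). Then $|L\mathbb G_n(x)|\ge M|Z|/(4\sqrt n)$, where $Z$ is a sum of $n$ independent symmetric signs. Since $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{n/3}$. As $4\sqrt3<7$, (3) follows. □

### A.2 Proof of Theorem 3.2

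Assume condition 3. Inequality (2) with $\lambda=\sqrt{\log n}$ and the Borel-Cantelli lemma give $\|\widetilde F_n-A_n\|\to0$ almost surely. By (4) and Lemma A.1(i),

$$\|A_n-F\|\le M_n\inf_{q\in\mathcal P_{m_n-2}}\int|f-q|\to0.$$

This proves condition 1, which implies condition 2. Under condition 2, taking a non-polynomial $F$ shows that $m_n\to\infty$. Lemma A.4 then gives condition 3. □

### A.3 Proof of Theorem 3.3

Assume condition 3. For $T>0$, inequality (6) for the uniform law gives

$$\sup_x\int K(x,t)^2f(t)\,dt\le M_n^2\int_{\{f>T\}}f+CTM_n^3\Lambda_n/m_n.$$

Letting $n\to\infty$ and then $T\to\infty$, the left side tends to zero. Lemma A.3 gives condition 2, and Donsker's theorem then gives condition 1.

Assume condition 1. Then $m_n\to\infty$, since the limit law is not supported by any $\mathcal P_k$. By Lemma A.4, $M_n$ is bounded.

Now let $F$ be uniform. The processes $L\mathbb G_n$ and $\mathbb G_n$ are asymptotically equicontinuous. They agree on $\mathcal X_n$, whose mesh tends to zero by Lemma A.2. Hence $\|L\mathbb G_n-\mathbb G_n\|\to0$ in probability.

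Let $x_n^*$ maximize $\sum_j|\mathcal L_j|$. For $m_n\ge2$, the variables $K(x_n^*,X_i)$ are centred. The sum (5) at $x_n^*$ tends to zero in probability and has fourth moment at most $3M_n^4$. Its variance $\frac12\int K(x_n^*,t)^2dt$ therefore tends to zero. So the bounded functions $K(x_n^*,\cos\eta)$ tend to zero in measure on $[0,\pi]$, and (7) gives $\Lambda_n/m_n\to0$. □

### A.4 Proof of Theorem 3.4

By (6), both $\|A_n-F\|=\sup_x|\int K\,dF|$ and $\sup_x\int K^2dF$ are $O(\Lambda_nm_n^{-\alpha})$. Apply Lemma A.3 with $v=C/\log n$ and $u=2\log n$. The Borel-Cantelli lemma gives $\|L\mathbb G_n-\mathbb G_n\|=O(1)$ almost surely. All claims now follow from the law of Chung [3] and Smirnov [15], namely $\limsup_n(2/\log\log n)^{1/2}\|\mathbb G_n\|=1$ almost surely for continuous $F$. □

### A.5 Proof of Theorem 3.5

Part 1 is contained in Lemma A.5. By the same lemma, it remains to prove that:

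- $\liminf ma\ge\kappa$ for every sequence of systems (Steps 1–5);
- $ma\to\kappa$ for the Tchebychev-Gauss points (Step 6);
- $ma\to\kappa$ forces the spacing in part 3 (Step 7).

In Steps 1–5 we may pass to a subsequence and assume that $a=O(1/m)$. Let $d=\deg w$ and $U=\{\theta\in(0,\pi):w(\cos\theta)>0\}$.

**Step 1: a matrix identity.** For a smooth complex function $\varphi$ on $[-1,1]$, let $S_\varphi$ and $N_\varphi$ be the matrices, in the basis $(p_k)_{k<m}$, of the maps

$$p\mapsto L(\varphi p),\qquad p\mapsto\Pi(\varphi p).$$

Put $E_\varphi=S_\varphi-N_\varphi$ and $\Delta_\varphi=S_\varphi-S_\varphi^{\mathsf T}$. Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

Since $L(\varphi\mathcal L_j)=\varphi(x_j)\mathcal L_j$ and $S_{\bar\varphi}=\overline{S_\varphi}$, we have

$$\operatorname{tr}S_\varphi=\sum_j\varphi(x_j),\qquad\operatorname{tr}(S_\varphi\overline{S_\varphi})=\sum_j|\varphi(x_j)|^2.$$

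Expanding $|\Delta_\varphi|^2$ gives Schur's inequality with an exact remainder:

$$\sum_j|\varphi(x_j)|^2+\tfrac12|\Delta_\varphi|^2=|S_\varphi|^2=|N_\varphi|^2+2\operatorname{Re}\langle E_\varphi,N_\varphi\rangle+|E_\varphi|^2.\tag{10}$$

**Step 2: the angles are equidistributed.** Let $\varphi=(1-x^2)w^2q$, with $q$ a fixed polynomial. Then $(L-\Pi)(\varphi p_k)=0$ for all but a bounded number of indices $k<m$. For these indices, (4) and (8) give

$$\|(L-\Pi)(\varphi p_k)\|_2\le\sqrt a\,\|(\varphi p_k)'/\sqrt f\|_2=O(\sqrt m).$$

Taking traces,

$$\frac1m\sum_j\varphi(x_j)=\frac1m\sum_{k<m}\int\varphi p_k^2+o(1)\to\frac1\pi\int_0^\pi\varphi(\cos\theta)\,d\theta.$$

By Weierstrass's theorem, this extends to continuous functions of $\theta$ with compact support in $U$. Since $U$ has full measure, the $\theta_j$ are equidistributed in $[0,\pi]$.

**Step 3: the test functions.** Let $\nu_0(r)=\sum_{i\ge0}2(|r|+1+2i)^{-3}$. It satisfies

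$$\int_{\xi-1}^{\xi+1}\nu_0(r)\,dr=\xi^{-2}\qquad\text{for }|\xi|\ge1.$$

Fix an even $\nu\in C_c^\infty(\mathbb R)$ and $g\in C_c^\infty(U)$ with

$$0\le\nu\le\nu_0,\qquad0\le g(\theta)\le\sqrt{f(\cos\theta)}\,\sin\theta.$$

We shall apply (10) to $\varphi_r(\cos\theta)=g(\theta)e^{imr\theta}$ and integrate against $\nu(r)\,dr$. Define

$$G=\frac g{\sqrt{\sin}},\quad\gamma(u)=\int e^{iru}\nu(r)\,dr,\quad s(u)=\frac{\sin u}{\pi u},\quad y=\gamma s,\quad\mu=\nu*\mathbb 1_{[-1,1]}.$$

The functions $\gamma$ and $y$ are Schwartz functions. With the convention $\hat y(\xi)=\int y(u)e^{-i\xi u}du$, we have $\hat s=\mathbb 1_{[-1,1]}$ and $\hat y=\mu$. Moreover,

$$\xi^2\mu(\xi)\le1\qquad\text{for }|\xi|\ge1.\tag{11}$$

Put $z(\eta,\zeta)=\sum_{k<m}\chi_k(\eta)\chi_k(\zeta)$. The leading terms in (9) contribute

$$\frac{\sin m(\eta-\zeta)}{2\pi\sin((\eta-\zeta)/2)}+\frac{1-\cos m(\eta+\zeta)}{2\pi\sin((\eta+\zeta)/2)}.$$

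Hence, on compact subsets of $(0,\pi)^2$ and for $l,l'\in\{0,1\}$,

$$\partial_\eta^l\partial_\zeta^{l'}\big[z(\eta,\zeta)-ms(m(\eta-\zeta))\big]=O(m^{l+l'}\log m).\tag{12}$$

Set $Q(\eta,\zeta)=G(\eta)G(\zeta)\gamma(m(\eta-\zeta))z(\eta,\zeta)$ and $\delta_m(v)=(1+m|v|)^{-2}\log m$. Then (12) gives

$$\begin{aligned}\partial_\eta Q&=m^2G(\eta)G(\zeta)y'(m(\eta-\zeta))+O(m\,\delta_m(\eta-\zeta)),\\ \partial_\eta\partial_\zeta Q&=-m^3G(\eta)G(\zeta)y''(m(\eta-\zeta))+O(m^2\delta_m(\eta-\zeta)).\end{aligned}\tag{13}$$

The remainders vanish unless $\eta,\zeta\in\operatorname{supp}g$. The function $\delta_m$ has $L^1$ norm $O(m^{-1}\log m)$ and $L^2$ norm $O(m^{-1/2}\log m)$.

**Step 4: the terms containing $E_\varphi$.** Put $h(\theta,\eta)=\sqrt{\sin\theta}\,H(\cos\theta,\cos\eta)$. The choice of $g$ gives

$$\iint h(\theta,\eta)^2G(\eta)^2\,d\theta\,d\eta\le a,\qquad\iint_{\eta\in\operatorname{supp}g}h^2=O(1/m).\tag{14}$$

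By (4),

$$\sqrt{\sin\theta}\,(L-\Pi)(\varphi_rp_k)(\cos\theta)=-\int h(\theta,\eta)\,\partial_\eta\big[G(\eta)e^{imr\eta}\chi_k(\eta)\big]\,d\eta.\tag{15}$$

The kernel $H$ has only low frequencies in $x$ and only high frequencies in $t$. Precisely, $H(\cdot,t)\in\mathcal P_{m-1}$ and $H(x,\cdot)\perp\mathcal P_{m-2}$ give

$$h(\theta,\eta)w(\cos\eta)\sin\eta=\sum_{k\ge m-1-d}b_k(\theta)\cos k\eta,\qquad\sqrt{\sin\theta}\,b_k(\theta)=\sum_{j=1}^mb_{jk}\sin j\theta.$$

As $w^2\le Cf$, both $\sum_k\int b_k^2$ and $\sum_{j,k}b_{jk}^2$ are $O(1/m)$. With $\beta(\eta)=G(\eta)/(w(\cos\eta)\sin\eta)$, which belongs to $C_c^\infty(U)$, write

$$\psi_\theta(\eta):=h(\theta,\eta)G(\eta)=\sum_kb_k(\theta)\beta(\eta)\cos k\eta.$$

The Fourier transforms of $\beta(\eta)\cos k\eta$ and of $G(\eta)\sin k\eta$ are bounded by

$$C\big(1+\big||\xi|-k\big|\big)^{-2}.\tag{16}$$

*The cross term.* By (15), and then by (13), (14) and the Cauchy-Schwarz inequality,

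$$\int\langle E_{\varphi_r},N_{\varphi_r}\rangle\,\nu(r)\,dr=-\iint\sqrt{\sin\theta}\,h(\theta,\eta)\,\partial_\eta Q(\eta,\theta)\,d\eta\,d\theta=-\sum_{j,k}b_{jk}c_{jk}+O(\log m),$$

where

$$c_{jk}=m^2\iint G(\theta)\sin(j\theta)\,\beta(\eta)\cos(k\eta)\,y'(m(\eta-\theta))\,d\eta\,d\theta.$$

The Fourier transform of $m^2y'(m\,\cdot)$ is $O(m)$. So Plancherel's formula and (16) give $|c_{jk}|\le Cm(1+|j-k|)^{-2}$. Since $j\le m$ and $k\ge m-1-d$, we have $\sum c_{jk}^2=O(m^2)$. Therefore

$$\int\langle E_{\varphi_r},N_{\varphi_r}\rangle\,\nu(r)\,dr=O(\sqrt m).\tag{17}$$

*The square term.* By (15), and then by (13), (14), Young's inequality and Plancherel's formula,

$$\begin{aligned}\int|E_{\varphi_r}|^2\nu(r)\,dr&=\iiint h(\theta,\eta)h(\theta,\zeta)\,\partial_\eta\partial_\zeta Q(\eta,\zeta)\,d\eta\,d\zeta\,d\theta\\&=\frac{m^2}{2\pi}\iint(\xi/m)^2\mu(\xi/m)\,|\hat\psi_\theta(\xi)|^2\,d\xi\,d\theta+O(\log m).\end{aligned}$$

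By (11) and the smoothness of $\mu$,

$$(\xi/m)^2\mu(\xi/m)\le1+C(m-|\xi|)_+/m.$$

The term $1$ contributes at most $m^2a$, by (14). For $|\xi|\le m$, (16) gives

$$|\hat\psi_\theta(\xi)|^2\le C(1+m-|\xi|)^{-3}\sum_kb_k(\theta)^2,$$

so the other term contributes $O(1)$. Thus

$$\int|E_{\varphi_r}|^2\nu(r)\,dr\le m^2a+O(\log m).\tag{18}$$

**Step 5: the lower bound.** By Step 2 and the identity $\int\mu=2\gamma(0)$,

$$\int\sum_j|\varphi_r(x_j)|^2\nu(r)\,dr=\frac m{2\pi}\int g^2\int_{\mathbb R}\mu+o(m).$$

By (12) and the identity $\int\gamma s^2=\frac1{2\pi}\int_{-1}^1\mu$,

$$\int|N_{\varphi_r}|^2\nu(r)\,dr=\iint g(\eta)g(\zeta)\gamma(m(\eta-\zeta))z(\eta,\zeta)^2\,d\eta\,d\zeta=\frac m{2\pi}\int g^2\int_{-1}^1\mu+o(m).$$

Insert these two formulas, (17) and (18) into the integral of (10). We obtain

$$\frac1{2\pi}\int g^2\int_{|\xi|>1}\mu+\frac1{2m}\int|\Delta_{\varphi_r}|^2\nu(r)\,dr\le ma+o(1).\tag{19}$$

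After letting $m\to\infty$, let $\nu$ increase to $\nu_0$ and $g(\theta)$ increase to $\sqrt{f(\cos\theta)}\sin\theta$. Then $\int g^2\to\pi\kappa$ and $\int_{|\xi|>1}\mu\to2$. The first term of (19) tends to $\kappa$, so $\liminf ma\ge\kappa$.

**Step 6: the Tchebychev-Gauss points.** For these points, the inequality $\sin\theta_j\le2\sin((\theta+\theta_j)/2)$ gives

$$|\mathcal L_j(\cos\theta)|=\frac{\sin\theta_j\,|\sin m(\theta-\theta_j)|}{m|\cos\theta-\cos\theta_j|}\le\min\Big(2,\frac\pi{m|\theta-\theta_j|}\Big).$$

By Lemma A.1(i), $|K(\cos\theta,\cos\eta)|\le\min(2,\pi/(m|\theta-\eta|))$. Put $\phi(\theta)=f(\cos\theta)\sin^2\theta$. Since $f$ is Lipschitz,

$$a+\rho=\iint\phi(\theta)K(\cos\theta,\cos\eta)^2\,d\eta\,d\theta+O(m^{-2}\log m).$$

Let $T_k(\cos\theta)=\cos k\theta$. Formula (4) and Parseval's identity for sine series give

$$\int_0^\pi K(x,\cos\eta)^2d\eta=\frac2\pi\sum_{k\ge m}\frac{(LT_k-T_k)(x)^2}{k^2}.$$

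Let $k'=\operatorname{dist}(k,2m\mathbb Z)$. Then $LT_k=\pm T_{k'}$ if $k'<m$, and $LT_k=0$ if $k'=m$. For $k>m$ outside $m\mathbb Z$, the function $(LT_k-T_k)(\cos\theta)^2-1$ is thus a combination, with bounded coefficients, of four cosines of frequency at least $\operatorname{dist}(k,m\mathbb Z)$.

The indices within a fixed distance of $m\mathbb Z$ contribute $O(m^{-2})$ to the series. The Riemann-Lebesgue lemma therefore gives

$$m(a+\rho)\to\frac2\pi\int_0^\pi\phi=2\kappa.$$

Hence $ma\to\kappa$, and part 2 is proved.

**Step 7: the spacing of optimal points.** Suppose that $ma\to\kappa$, and put $u_j=m(\theta_{j+1}-\theta_j)$. Fix a closed interval $I\subset U$ and a small $\varepsilon>0$. We first consider the indices with $\theta_j,\theta_{j+1}\in I$.

*Gaps with $u_j<\varepsilon$.* For $t\in(x_{j+1},x_j)$, we have $LJ(x_j,t)-LJ(x_{j+1},t)=1$. By (8) and (9), $\partial_\theta\Pi J(\cos\theta,t)=O(m)$ on $I$, so the same increment of $\Pi J$ is $O(\varepsilon)$. Expanding $H(\cdot,t)$ in the basis $(p_k)$ and using (9), we get

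$$\tfrac12\le|H(x_j,t)-H(x_{j+1},t)|\le Cu_j\sqrt m\,\|H(\cdot,t)\|_2.$$

The interval $(x_{j+1},x_j)$ has length at least $cu_j/m$, so it contributes at least $c/(m^2\varepsilon)$ to $a$. There are thus at most $C\varepsilon m$ such gaps, with $C$ independent of $\varepsilon$.

*Gaps with $\varepsilon\le u_j\le\pi-\varepsilon$.* Let $\mathcal S$ be the set of their indices. Let $e_j$ be the vector $(p_k(x_j))_{k<m}$, normalized to length one. Since $e_j^{\mathsf T}S_\varphi=\varphi(x_j)e_j^{\mathsf T}$,

$$e_{j+1}^{\mathsf T}\Delta_\varphi e_j=(\varphi(x_{j+1})-\varphi(x_j))\,e_{j+1}^{\mathsf T}e_j.$$

Uniformly in $j\in\mathcal S$, (12) and the smoothness of $g$ give

$$e_{j+1}^{\mathsf T}e_j=\frac{\sin u_j}{u_j}+o(1),\qquad|\varphi_r(x_{j+1})-\varphi_r(x_j)|=g(\theta_j)|e^{iru_j}-1|+o(1).$$

The increasing pairs $(g,\nu)$ of Step 5 eventually satisfy $g\ge c$ on $I$ and $\nu\ge c$ on $[-1,1]$. For each such pair and all large $m$, it follows that

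$$\int|\Delta_{\varphi_r}e_j|^2\nu(r)\,dr\ge c_{\varepsilon,I}\qquad(j\in\mathcal S),\tag{20}$$

where $c_{\varepsilon,I}>0$ does not depend on the pair.

For $v\in\mathbb C^m$, the sine polynomial $q(\theta)=\sin\theta\sum_kv_kp_k(\cos\theta)$ satisfies $\int_0^\pi|q|^2\le|v|^2$ and $\int_0^\pi|q'|^2\le m^2|v|^2$. The intervals $[\theta_j,\theta_j+\varepsilon/m]$, $j\in\mathcal S$, do not overlap. The usual large sieve argument gives

$$\sum_{j\in\mathcal S}|q(\theta_j)|^2\le\frac m\varepsilon\int|q|^2+2\int|qq'|\le(\varepsilon^{-1}+2)\,m|v|^2.$$

By (12), $|v^{\mathsf T}e_j|^2=|q(\theta_j)|^2/(z(\theta_j,\theta_j)\sin\theta_j)\le C|q(\theta_j)|^2/m$. Hence $\sum_{j\in\mathcal S}|v^{\mathsf T}e_j|^2\le C_{\varepsilon,I}|v|^2$. Apply this to the rows of $\Delta_{\varphi_r}$ and use (20) and (19):

$$\limsup\frac{\#\mathcal S}m\le C_{\varepsilon,I}\Big(\kappa-\frac1{2\pi}\int g^2\int_{|\xi|>1}\mu\Big).$$

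The right side can be made arbitrarily small, so $\#\mathcal S=o(m)$.

*Conclusion.* Finitely many intervals $I$ cover $[0,\pi]$ up to a set of arbitrarily small measure, and the angles are equidistributed. Letting $\varepsilon\to0$, we obtain $\sum_j(\pi-u_j)_+=o(m)$. Since $\sum_{j<m}u_j\le\pi m$,

$$\sum_{j<m}|u_j-\pi|\le\pi+2\sum_{j<m}(\pi-u_j)_+=o(m).$$

This is part 3. □

### A.6 Proof of Corollary 3.6

Take $f=1/2$, so that $\kappa=1/4$. Since $W(x)=\int J(x,t)\,dW(t)$, the Itô isometry gives $\mathbb E\|W-LW\|_2^2=2(a+\rho)$ and $\mathbb E\|W-\Pi W\|_2^2=2\rho$. Lemma A.5 gives $m\rho\to\kappa$, and Steps 5 and 6 give $m\inf_{\mathcal X}a\to\kappa$. □
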